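\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\Nz}{\mathcal{N}_0}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ml}{\langle \ell \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dens}[1]{\bigl[\!\bigl[ #1 \bigr]\!\bigr]}

\title{On optimal bandwidth partitioning in planar spatial birth-and-death wireless networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider wireless links that arrive at random on the whole Euclidean plane, share $K$ frequency bands, and leave once they have sent a file at a rate linear in their SINR. We determine the largest arrival rate that can be stabilized by any combination of band allocation, scheduling and power control. The link length is neglected in the interference, and the path loss is a bounded, integrable, completely monotone function of the squared distance, such as $(1+r)^{-\beta}$ with $\beta>2$. For every $K$ and every noise level, the optimal traffic per band is the supremum, over all spacings, of the throughput per unit area of a triangular lattice of transmitters. The proof uses the recently constructed sharp Fourier minorants for this lattice.

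The formula has a phase transition at signal-to-noise ratio one. Up to this value, nothing improves on giving each user one band at random. Above it, every state-independent allocation is suboptimal, and the optimum is approached as $K\to\infty$ by a local choice of band made on arrival. In this regime, under a non-degeneracy condition on the path loss, nearly optimal stationary policies must crystallize: the users of each band converge to a triangular lattice. We also treat capped and threshold rates. For Shannon's rate we obtain the exact value at low SNR, and only bounds otherwise.
\end{abstract}

\section{Introduction}

Wireless links that use the same frequencies slow each other down. When links come and go, this produces a feedback loop, since a slow link stays longer and interferes for longer. Sankararaman and Baccelli~\cite{sanka16} modelled this loop as a spatial birth-and-death (SBD) process on a torus and found its critical arrival rate.

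Popineau and Baccelli~\cite{popi22} added the bandwidth partitioning of 5G networks to this model. There are $K$ bands, and an arriving user draws a set $C$ of bands with probability $p_C$, without looking at the network. Under a symmetry assumption, and for links of length zero, they obtain the critical arrival rate
\begin{equation}\label{eq:PB}
\frac{K}{\ml\,\mathfrak L},\qquad \mathfrak L=\sum_C p_C\lvert C\rvert L_C,
\end{equation}
where $\ml$ is the integral of the path loss and $L_C$ is the mean file size in class $C$. They leave non-symmetric allocations and the whole plane open. Their introduction also raises the question behind the model: flexible allocation is supposed to increase capacity, so which allocation is the best one? A related question is studied by Baccelli, Feng and Foss~\cite{bacce25}, who give evidence that carrier sensing can stabilize an SBD network that is unstable under immediate access.

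The present paper solves this optimization problem when the link length is neglected, the rate is the linear one of~\cite{popi22}, and the path loss $\ell$ is completely monotone in the squared distance. The last assumption covers the function $(1+r)^{-4}$ used in~\cite{popi22}. We allow all policies. They may move users between bands, put them to sleep, lower their power, and even know the future. The optimal critical arrival rate on the whole plane is
\begin{equation}\label{eq:main}
\lambda^\star=\frac{K}{\bar L}\,\sup_{\rho>0}\;\frac{\rho}{\Nz+\sum_{z\in\Lambda_\rho\setminus\{0\}}\ell(\lVert z\rVert)},
\end{equation}
where $\Lambda_\rho$ is the triangular lattice of density $\rho$, $\bar L$ is the mean file size and $1/\Nz$ is the SNR.

If $\Nz\ge1$, then \eqref{eq:main} equals \eqref{eq:PB} with one band per user, so that coordination brings no capacity at all. If $\Nz<1$, it is strictly larger. It is then approached, as $K\to\infty$, within the dynamics of~\cite{popi22}, by changing only the way in which the band is chosen on arrival. Moreover, under a non-degeneracy condition on $\ell$, hexagonal frequency reuse is the only way for a stationary policy to approach it.

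For finite networks, it is classical that the optimal stability region is the convex hull of the feasible rate vectors~\cite{tassi92}. On the plane, this leaves one with a non-convex maximization over all infinite configurations of transmitters and all powers. Hexagonal reuse has been the engineering answer since~\cite{macdo79}. The earlier analyses we know optimize a parameter within a given family of configurations, as~\cite{jindal07} does for Poisson networks, or test the local optimality of grids numerically for a related criterion~\cite{malik11}.

Our upper bound starts from the linear programming method of Cohn and Kumar~\cite{cohn07}, whose sharp planar auxiliary functions were constructed in 2026 by OpenAI~\cite{openai26}. That work shows that the triangular lattice minimizes the \emph{mean} interference at a given density; see~\cite{faul26} for uniqueness. This does not imply~\eqref{eq:main}. The rate is a convex function of the interference, so Jensen's inequality works in favor of irregular configurations. We instead weight each user by essentially its own rate, and select the auxiliary functions whose value at the origin averages to the noise power. This selection turns out to be the first-order condition for the maximum in~\eqref{eq:main}, which is why the bound is sharp. The use of weights is in the spirit of the Motzkin--Straus proof of Tur\'an's theorem~\cite{motz65}.

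On the dynamical side, we pass from tori to the plane through uniform moment bounds, as was done for lattice queueing networks in~\cite{sanka19,shneer20}. The idea that reserving channels becomes efficient when there are many of them comes from cellular telephony~\cite{mcel94}.

\subsection*{Organization of the paper}

Section~\ref{sec:framework} describes the network and the policies. Section~\ref{sec:prelim} gives the critical rate of an arbitrary state-independent allocation and the facts we need on the triangular lattice. The main theorems are in Section~\ref{sec:main}. Section~\ref{sec:other} treats other rate functions, and general path losses at low SNR. Section~\ref{sec:discussion} discusses the results and their limits. The two longest proofs are in the appendix.

\section{Mathematical framework}\label{sec:framework}

\subsection{Network setup}

Users arrive according to a Poisson process of intensity $\lambda$ on $\R^2\times[0,\infty)$, in a network that is initially empty. User $u$ has a fixed position $x_u$. Independently of everything else, it has type $j$ with probability $p_j>0$, where $j$ ranges over a finite set. Its file size is then exponential with mean $L_j$. We set $\bar L=\sum_jp_jL_j$, and we write $\Phi_t$ for the point process of users present at time $t$.

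The transmitter and the receiver of a user are co-located. This is the case $r=0$ of~\cite{popi22}, and the convention of~\cite{sanka19,bacce25}.

The path loss $\ell:[0,\infty)\to[0,1]$ is always continuous and non-increasing, with $\ell(0)=1$ and $\ml=\int_{\R^2}\ell(\lVert x\rVert)\diff x<\infty$. The main results also assume that
\begin{equation}\tag{CM}\label{eq:CM}
\ell(r)=\int_0^\infty e^{-\pi\alpha r^2}\,\nu(\diff\alpha)\quad\text{for a probability measure $\nu$ on $(0,\infty)$.}
\end{equation}
By Bernstein's theorem, this means that $s\mapsto\ell(\sqrt s)$ is completely monotone. In this case $\ml=\int\alpha^{-1}\nu(\diff\alpha)$. Examples are $e^{-r}$, $(1+r)^{-\beta}$ and $(1+r^2)^{-\beta/2}$ with $\beta>2$. For each of them, $\nu$ has a density.

\subsection{Wireless interactions}

At each time, a user $u$ has a class $C_u\subset\{1,\dots,K\}$ and a power $P_u\in(0,1]$ on each band of $C_u$. It is \emph{dormant} if $C_u=\emptyset$. With $\ell_{uv}=\ell(\lVert x_u-x_v\rVert)$, its interference on band $k$ and its rate are
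\begin{equation}\label{eq:rate}
I_k(u)=\sum_{v\ne u:\;k\in C_v}P_v\,\ell_{uv},\qquad
R(u)=\frac{\lvert C_u\rvert\,P_u}{\Nz+\sum_{k\in C_u}I_k(u)},
\end{equation}
where $\Nz>0$ is the noise power. When all powers equal one, this is the rate function of~\cite{popi22}. We will use the bound
\begin{equation}\label{eq:split}
R(u)\le\sum_{k\in C_u}\frac{P_u}{\Nz+I_k(u)}\le\sum_{k\in C_u}\frac1{\Nz+I_k(u)/P_u}.
\end{equation}

\subsection{Allocation policies}

A \emph{policy} assigns to every user present, measurably and at all times, a class, a power and a speed in $[0,R(u)]$. The user leaves when the integral of its speed reaches its file size. A policy may be randomized, and may depend on the whole arrival process.

In an \emph{arrival policy}, a user receives a non-empty class when it arrives, as a possibly random function of its type, its position and the past. It keeps this class and always transmits at power one and speed $R(u)$.

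An arrival policy is \emph{blind} if the pairs $c=(j,C)$ of type and class are i.i.d.\ marks of the arrivals, with some law $(p_c)$. These are the policies of~\cite{popi22}, without the symmetry assumption. We write $L_c=L_j$.

\subsection{Notation}

The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\diff x$, and $g_\alpha(x)=e^{-\pi\alpha\lVert x\rVert^2}$. We denote by $Q_b$ a square of side $b$. The triangular lattice $\Lambda_\rho$ has $\rho$ points per unit area. We set
\[
\I(\rho)=\sum_{z\in\Lambda_\rho\setminus\{0\}}\ell(\lVert z\rVert),\qquad
\sigma(a)=\sup_{\rho>0}\frac{\rho}{a+\I(\rho)}\quad(a>0).
\]

\section{Preliminary properties and definitions}\label{sec:prelim}

\subsection{Monotonicity}\label{ssec:mono}

Consider two systems with finitely many arrivals in bounded time intervals. Suppose that the second receives all the users of the first, with the same arrival times and files. Suppose also that a user's speed in the first is at least its speed in the second whenever the first population is contained in the second. Then this inclusion holds at all times. Indeed, up to the first violation, every user has received at least as much service in the first system, so it cannot leave the second one earlier.

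The arrival policies that we construct assign classes as a function of the arrival data and of auxiliary randomness. Given the classes, we run the dynamics with the users of a bounded region only, and let the region increase to $\R^2$. Departure times and interferences increase, and rates decrease. By monotone convergence the limit evolves according to~\eqref{eq:rate}. This limit is our definition of the dynamics on the plane.

\subsection{Stability}

\begin{definition}
A policy is \emph{stable} if $\E[\Phi_t(Q_1)]$ is bounded uniformly in $t$ and in the unit square $Q_1$. It is \emph{unstable} if, for some square $Q$, $\liminf_{t\to\infty}\Phi_t(Q)/t>0$ almost surely.
\end{definition}

By Fatou's lemma, an unstable policy is not stable. We denote by $\lambda_{\rm b}\le\lambda_{\rm a}\le\lambda^\star$ the suprema of the arrival rates for which there exists, respectively, a stable blind policy, a stable arrival policy and a stable policy.

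The next statement extends~\eqref{eq:PB} to the plane and to non-symmetric allocations. It is our benchmark, and is proved in Appendix~A. Here $\one_C\in\R^K$ is the indicator vector of $C$.

\begin{prop}\label{prop:blind}
For a blind policy, let $\lVert G\rVert$ be the largest eigenvalue of the $K\times K$ matrix
\[
G=\sum_{c=(j,C)}\frac{p_cL_c}{\lvert C\rvert}\,\one_C\one_C^{\mathsf T}.
\]
The policy is stable if $\lambda\ml\lVert G\rVert<1$, and is not stable if $\lambda\ml\lVert G\rVert>1$.
\end{prop}

The trace of $G$ is $\bar L$. Hence $\lVert G\rVert\ge\bar L/K$, with equality when each user takes one uniformly chosen band. Therefore
\begin{equation}\label{eq:lambdab}
\lambda_{\rm b}=\frac{K}{\ml\bar L}.
\end{equation}
For a symmetric policy, all row sums of $G$ equal $\mathfrak L/K$, and we recover~\eqref{eq:PB}.

\subsection{Interference in the triangular lattice}

We use two external results. The first is from a preprint. Its proof is computer-assisted, and its authors report a formalization in Lean.

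\begin{theorem}[{\cite[Theorem 1.2]{openai26}}]\label{thm:minorant}
For every $\alpha>0$ there is a real radial Schwartz function $f_\alpha$ on $\R^2$ such that $f_\alpha\le g_\alpha$ and $\hat f_\alpha\ge0$ everywhere, $f_\alpha=g_\alpha$ on $\Lambda_1\setminus\{0\}$, and $\hat f_\alpha=0$ at the non-zero points of the dual lattice of $\Lambda_1$.
\end{theorem}

\begin{theorem}[Thue, Fejes T\'oth; see~\cite{fejes53}]\label{thm:thue}
In a planar set with mutual distances at least $d$, every Voronoi cell has area at least $\sqrt3d^2/2$, with equality only for a regular hexagon of inradius $d/2$. Such a set has at most $(2/(\sqrt3d^2)+o(1))b^2$ points in $Q_b$, as $b\to\infty$.
\end{theorem}

Let $f_{\alpha,\rho}(x)=f_{\alpha/\rho}(\sqrt\rho\,x)$. This is a minorant of $g_\alpha$ with the properties of Theorem~\ref{thm:minorant} relative to $\Lambda_\rho$. Set
\[
\I_\alpha(\rho)=\sum_{z\in\Lambda_\rho\setminus\{0\}}g_\alpha(z),\qquad
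A_\alpha(\rho)=\rho\,\I_\alpha'(\rho)-\I_\alpha(\rho).
\]

\begin{lem}\label{lem:lattice}
Assume \eqref{eq:CM}.
\begin{itemize}
\item[$i)$] We have $\hat f_{\alpha,\rho}(0)=\I_\alpha'(\rho)>0$ and $f_{\alpha,\rho}(0)=A_\alpha(\rho)\in(0,1)$.
\item[$ii)$] The function $\I'=\int\I'_\alpha\,\nu(\diff\alpha)$ is continuous and increases strictly from $0$ to $\ml$. The function $A(\rho)=\rho\I'(\rho)-\I(\rho)=\int A_\alpha(\rho)\,\nu(\diff\alpha)$ is continuous and increases strictly from $0$ to $1$.
\item[$iii)$] If $a\ge1$, then $\sigma(a)=1/\ml$. If $a<1$, the supremum defining $\sigma(a)$ is attained only at the solution $\rho_a$ of $A(\rho)=a$, and $\sigma(a)=1/\I'(\rho_a)>1/\ml$.
\end{itemize}
\end{lem}

\begin{proof}
Let $f=f_{\alpha,\rho}$. For every $\rho'>0$, Poisson summation gives
\[
f(0)+\I_\alpha(\rho')\ge\sum_{z\in\Lambda_{\rho'}}f(z)\ge\rho'\hat f(0),
\]
with equalities when $\rho'=\rho$. So $\rho'\mapsto\rho'\hat f(0)-f(0)$ is a supporting line of $\I_\alpha$ at $\rho$. This proves the two identities in $i)$. Since $\rho$ is arbitrary, it also proves that $\I_\alpha$ is convex.

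Let $\theta(s)=\sum_{z\in\Lambda_1}g_s(z)$. The dual of $\Lambda_1$ is a rotation of $\Lambda_1$, so
\[
1+\I_\alpha(\rho)=\theta(\alpha/\rho)=(\rho/\alpha)\,\theta(\rho/\alpha).
\]
The first expression shows that $\I_\alpha$, $\I_\alpha'$ and $A_\alpha$ tend to $0$ as $\rho\to0$. The second shows that $\I'_\alpha\to1/\alpha$ and $A_\alpha=1+(\rho/\alpha)^2\theta'(\rho/\alpha)\to1$ as $\rho\to\infty$. Since $A_\alpha'=\rho\I_\alpha''\ge0$, both $\I'_\alpha$ and $A_\alpha$ are non-decreasing. They are analytic and non-constant, hence strictly increasing. This completes $i)$, and $ii)$ follows by dominated convergence.

Finally, the derivative of $\rho/(a+\I(\rho))$ has the sign of $a-A(\rho)$, and the limit of this ratio at infinity is $1/\ml$. This gives $iii)$.
\end{proof}

\section{Main results}\label{sec:main}

The four theorems of this section assume \eqref{eq:CM} and the rate function~\eqref{eq:rate}.

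\begin{theorem}[Capacity]\label{thm:capacity}
For all $K\ge1$ and $\Nz>0$,
\[
\lambda^\star=\frac{K\sigma(\Nz)}{\bar L}.
\]
If $\lambda>\lambda^\star$, every policy is unstable. If $\lambda<\lambda^\star$, there is a stable periodic schedule in which each active user has one band and power one.
\end{theorem}

\begin{theorem}[Phase transition]\label{thm:phase}
\leavevmode
\begin{itemize}
\item[$i)$] If $\Nz\ge1$, then $\lambda^\star=\lambda_{\rm b}$.
\item[$ii)$] If $\Nz<1$, then $\lambda^\star/\lambda_{\rm b}=\ml/\I'(\rho_{\Nz})>1$. This ratio tends to infinity as $\Nz\to0$.
\item[$iii)$] Suppose that an active user of type $j$ must use exactly $n_j$ bands, where $1\le n_j\le K$, and that $\Nz\ge\max_jn_j$. Let $\mathfrak L=\sum_jp_jn_jL_j$. The blind uniform choice of $n_j$ bands is stable for $\lambda<K/(\ml\mathfrak L)$. For $\lambda>K/(\ml\mathfrak L)$, every policy obeying the constraint is unstable.
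\end{itemize}
\end{theorem}

The schedule of Theorem~\ref{thm:capacity} makes users wait. With many bands, waiting is not needed.

\begin{theorem}[Allocation on arrival]\label{thm:arrival}
For fixed $\ell$, $\Nz$ and $(p_j,L_j)$, we have $\lambda_{\rm a}/\lambda^\star\to1$ as $K\to\infty$.
\end{theorem}

For the last theorem, a \emph{stationary regime} is a policy run on the whole time axis, with locally finite populations, in which every user eventually leaves, and whose joint law with the arrivals is invariant under translations of space and time. Such regimes exist for all $\lambda<\lambda^\star$; see Section~\ref{ssec:schedule}.

\begin{theorem}[Crystallization]\label{thm:crystal}
Let $\Nz<1$, and assume that the support of $\nu$ has an accumulation point in $(0,\infty)$. Take any stationary regimes with arrival rates $\lambda_n\to\lambda^\star$, and any band $k$. Then the random measures
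\[
\sum_{u:\;k\in C_u}P_u\,\delta_{x_u},
\]
taken at time $0$, are tight for the vague topology. Every limit in law is almost surely the counting measure of a translated and rotated copy of $\Lambda_{\rho_{\Nz}}$.
\end{theorem}

We first prove a deterministic bound on the total rate of one band and deduce instability. We then construct the policies. Theorem~\ref{thm:crystal} is proved in Appendix~B.

\subsection{A sharp bound on the total rate of a band}

The next lemma is a weighted form of the linear programming bound of~\cite{cohn07,cohn18}.

\begin{lem}\label{lem:LP}
Let $f:\R^2\to\R$ be even, continuous and integrable, with $\hat f\ge0$ and $\hat f(0)>0$. Let $\varepsilon>0$. If $b$ is large enough, then for every finite family of points $x_u\in Q_b$ and of weights $w_u\ge0$,
\[
\sum_{u,v}w_uw_vf(x_u-x_v)\ge\frac{\hat f(0)-\varepsilon}{b^2}\Bigl(\sum_uw_u\Bigr)^2 .
\]
\end{lem}

\begin{proof}
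Under these assumptions $\hat f$ is integrable and Fourier inversion holds. Fix a small $\delta>0$ and a ball around $0$ on which $\hat f\ge\hat f(0)-\delta>0$. Take a Schwartz function $\psi\ge0$ of integral one whose Fourier transform is supported in this ball. Since $\lvert\hat\psi\rvert\le1$, we have $\hat f\ge(\hat f(0)-\delta)\lvert\hat\psi\rvert^2$. With $W=\sum_uw_u\delta_{x_u}$, we get
\[
\sum_{u,v}w_uw_vf(x_u-x_v)=\int\hat f\,\lvert\hat W\rvert^2\ge(\hat f(0)-\delta)\int(\psi*W)^2 .
\]
Choose $s$ such that $\psi$ has mass at least $1-\delta$ on $[-s,s]^2$. Then $\psi*W$ has mass at least $(1-\delta)\sum_uw_u$ on a square of side $b+2s$. By Cauchy--Schwarz, $\int(\psi*W)^2\ge(1-\delta)^2(\sum_uw_u)^2/(b+2s)^2$. Take $\delta$ small, then $b$ large.
\end{proof}

\begin{prop}\label{prop:sumrate}
Assume \eqref{eq:CM}, and let $a,\varepsilon>0$. If $b$ is large enough, then for every finite family of points $x_u\in Q_b$ and of powers $P_u>0$,
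\[
\sum_u\frac1{a+J_u}\le(\sigma(a)+\varepsilon)\,b^2,\qquad\text{where } J_u=\sum_{v\ne u}\frac{P_v}{P_u}\,\ell_{uv}.
\]
\end{prop}

\begin{proof}
Set $w_u=1/(a+J_u)$ and
\[
H(w)=a\sum_uw_u^2+\sum_{u\ne v}w_uw_v\ell_{uv},
\]
where the last sum runs over ordered pairs. Since $2w_uw_v\le w_u^2P_v/P_u+w_v^2P_u/P_v$ and $\ell_{uv}=\ell_{vu}$,
\begin{equation}\label{eq:H}
H(w)\le\sum_uw_u^2(a+J_u)=\sum_uw_u .
\end{equation}
It therefore suffices to show that, along any sequence of non-empty families with $b\to\infty$,
\begin{equation}\label{eq:Hlow}
\liminf\frac{b^2H(w)}{(\sum_uw_u)^2}\ge\frac1{\sigma(a)} .
\end{equation}

If $a\ge1$, then $H(w)\ge\sum_{u,v}w_uw_v\ell_{uv}$. The function $x\mapsto\ell(\lVert x\rVert)$ has a non-negative Fourier transform, so Lemma~\ref{lem:LP} gives~\eqref{eq:Hlow}.

If $a<1$, take $\rho=\rho_a$ and define
\[
H_\alpha(w)=A_\alpha(\rho)\sum_uw_u^2+\sum_{u\ne v}w_uw_v\,g_\alpha(x_u-x_v)\ge0 .
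\]
Because $A(\rho)=a$, we have $H=\int H_\alpha\,\nu(\diff\alpha)$. By Lemma~\ref{lem:lattice}~$i)$ and $f_{\alpha,\rho}\le g_\alpha$,
\begin{equation}\label{eq:Halpha}
H_\alpha(w)\ge\sum_{u,v}w_uw_vf_{\alpha,\rho}(x_u-x_v).
\end{equation}
Lemma~\ref{lem:LP} then gives $\liminf b^2H_\alpha(w)/(\sum_uw_u)^2\ge\I'_\alpha(\rho)$ for every $\alpha$. By Fatou's lemma, the left-hand side of~\eqref{eq:Hlow} is at least $\I'(\rho)=1/\sigma(a)$.
\end{proof}

\subsection{Instability}\label{ssec:instab}

\begin{lem}\label{lem:work}
Suppose that the total speed of the users in $Q_b$ never exceeds $sb^2$, where $s<\lambda\bar L$. Then the policy is unstable.
\end{lem}

\begin{proof}
By the law of large numbers, there is $\eta>0$ such that the unfinished work in $Q_b$ almost surely exceeds $2\eta t$ for large $t$. If $M$ is large enough, the files larger than $M$ that arrive in $Q_b$ before time $t$ have total size at most $\eta t$ for large $t$. Hence $M\Phi_t(Q_b)\ge\eta t$ for large $t$.
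\end{proof}

Sum~\eqref{eq:split} over the users in $Q_b$, and discard the interference coming from outside $Q_b$. Proposition~\ref{prop:sumrate}, applied to each band, bounds the total speed by $K(\sigma(\Nz)+\varepsilon)b^2$ for large $b$. So every policy is unstable when $\lambda\bar L>K\sigma(\Nz)$. This is the first half of Theorem~\ref{thm:capacity}.

\subsection{Stability of periodic schedules}\label{ssec:schedule}

The next proposition does not use \eqref{eq:CM} or the form of the rate.

\begin{prop}\label{prop:schedule}
Let $\Lambda$ be a lattice of density $\rho$, and let $x_1,\dots,x_n$ be distinct modulo $\Lambda$. Let $I_i$ be the interference at $x_i$ when all points of $X=\{x_1,\dots,x_n\}+\Lambda$ transmit at power one on the same band. Suppose that, for some $\delta>0$, a user with one band and power one can transmit at speed $\mu_i$ whenever its interference is at most $I_i+\delta$. If $\lambda\bar L<K\rho\sum_i\mu_i$, then there is a stable periodic schedule.
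\end{prop}

\begin{proof}
Tile the plane by \emph{cells}, the translates of a half-open fundamental parallelogram of $\frac1m\Lambda$. The \emph{color} of a cell is its index in the group $\Gamma=(\frac1m\Lambda)/\Lambda$, which has $m^2$ elements.

For large $m$, the points $x_i$ lie in cells of distinct colors $\gamma_i$. By dominated convergence, we may also assume that moving every point of $X$ within its cell raises each $I_i$ by at most $\delta$. If moreover $m^2>Kn^2$, we can choose $\tau_1,\dots,\tau_K\in\Gamma$, one after the other, so that the $nK$ colors $\gamma_i+\tau_k$ are distinct.

A period consists of $m^2$ slots of length one, indexed by $\tau\in\Gamma$. During slot $\tau$, the oldest user of each cell of color $\gamma_i+\tau_k+\tau$ transmits on band $k$ at speed $\mu_i$. All other users are dormant. These speeds are feasible by the choice of $m$.

Each cell is now an autonomous first-come-first-served queue. It can serve $\kappa=K\sum_i\mu_i$ units of work per period. The amounts $\xi_l$ of work arriving in successive periods are i.i.d., with finite variance and mean $\lambda\bar L/\rho<\kappa$. The work $V_l$ at the start of period $l$ satisfies $V_{l+1}\le(V_l-\kappa)^++\xi_l$. By comparison with Lindley's recursion, the mean work is bounded in time. The residual file sizes are exponential given the past, so the mean number of users is at most the mean work divided by $\min_jL_j$.
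\end{proof}

Take $X=\Lambda_\rho$ and $\mu_1=1/(\Nz+\I(\rho)+\delta)$, and optimize over $\rho$ and $\delta$. This completes the proof of Theorem~\ref{thm:capacity}. Starting the queues at time $-\infty$ by Loynes' construction~\cite{brema03}, and shifting the schedule uniformly over its period in space and time, gives a stationary regime.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Parts $i)$ and $ii)$ follow from Theorem~\ref{thm:capacity}, Lemma~\ref{lem:lattice} and~\eqref{eq:lambdab}.

In $iii)$, stability follows from Proposition~\ref{prop:blind}. For the converse, let $u$ be an active user of type $j$. Since $\Nz/P_u\ge n_j$, the inequality between harmonic and arithmetic means gives
\[
n_jR(u)\le\frac{n_j^2}{\sum_{k\in C_u}(1+I_k(u)/P_u)}\le\sum_{k\in C_u}\frac1{1+I_k(u)/P_u}.
\]
Apply Proposition~\ref{prop:sumrate} with $a=1$. Then apply Lemma~\ref{lem:work}, with the files and the speeds of type $j$ multiplied by $n_j$.
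\end{proof}

\subsection{Allocation on arrival}

We need a stability criterion that allows non-Poisson input. Its proof is in Appendix~A. Tile the plane by the translates of a parallelogram, indexed by a lattice. Let $\ell_i^+$ be the supremum of $\ell(\lVert x-y\rVert)$ over $x$ in cell $0$ and $y$ in cell $i$, and let $\ell^+=\sum_i\ell_i^+<\infty$.

\begin{lem}\label{lem:cells}
Suppose that the inputs of the cells are i.i.d. In each cell, users of type and class $c=(j,C)$ arrive as a Poisson process modulated by a stationary irreducible finite Markov chain, with mean rate $\gamma_c$ and independent exponential files of mean $L_c$. They keep their class and transmit at full power and speed. If
\[
\ell^+\,\Bigl\lVert\sum_c\frac{\gamma_cL_c}{\lvert C\rvert}\one_C\one_C^{\mathsf T}\Bigr\rVert<1,
\]
then the network is stable.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:arrival}]
Fix $x>0$ with $x\bar L<\sigma(\Nz)$, and let $\lambda=xK$. We construct a stable arrival policy for all large $K$.

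Choose $\rho$ and $\delta>0$ such that $x\bar L<\rho\mu$, where $\mu=1/(\Nz+\I(\rho)+\delta)$. Use the cells and colors of Proposition~\ref{prop:schedule} for $\Lambda=\Lambda_\rho$. We fix $m$, independently of $K$, so that the following holds: if a band is used only in cells of one color, by at most one user per cell, then all its users have rate at least $\mu$. Choose $\eta>0$ with $(1+\eta)x\bar L/(\rho\mu)<1-\eta$.

For each color and each type $j$, reserve
\[
k_j=\lceil(1+\eta)E_j\rceil\ \text{ bands},\qquad\text{where } E_j=\frac{\lambda p_jL_j}{\rho m^2\mu}.
\]
This uses $(1+\eta)xK\bar L/(\rho\mu)+O(1)$ bands. For large $K$, at least $\eta K$ bands remain. We call them overflow bands.

Each cell owns one token for each band reserved for its color. An arriving user of type $j$ takes a free token of type $j$ of its cell, if there is one, and transmits on the corresponding band. If its file has size $y$, the token is returned $y/\mu$ time units after its arrival. If no token is free, the user takes a uniformly chosen overflow band.

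As long as every user of a reserved band holds its token, these users have rate at least $\mu$. Each of them therefore leaves no later than the return of its token. By induction on events, this holds forever in every bounded region, and hence on the plane. The reserved bands thus carry a bounded number of users per cell. The policy is causal, since it needs the size of a file only once the file has been sent.

The tokens of type $j$ in a cell form an Erlang loss system with $k_j$ servers and offered load $E_j$. These systems are independent, and we start them in equilibrium by withholding some tokens at time $0$. The blocking probability is $\Proba[Z=k_j]/\Proba[Z\le k_j]$, where $Z$ is Poisson with mean $E_j$. Its maximum $\beta_K$ over $j$ tends to $0$, because $E_j\to\infty$ and $k_j\ge(1+\eta)E_j$.

The input of the overflow bands is of the kind described in Lemma~\ref{lem:cells}. The matrix in that lemma is diagonal, with entries at most $\beta_Kx\bar L/(\rho m^2\eta)$, while $\ell^+$ does not depend on $K$. So the overflow bands are stable for large $K$. Thus $\liminf\lambda_{\rm a}/K\ge\sigma(\Nz)/\bar L=\lambda^\star/K$.
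\end{proof}

\section{Other rate functions and path losses}\label{sec:other}

\subsection{Non-linear rates}

In this subsection we replace the rate in~\eqref{eq:rate} by
\[
R(u)=\sum_{k\in C_u}\Psi\Bigl(\frac{P_u}{\Nz+I_k(u)}\Bigr),
\]
where $\Psi\ge0$ is non-decreasing. We set $F(I)=\Psi(1/(\Nz+I))$ and $\sigma_F=\sup_\rho\rho F(\I(\rho))$, and we assume that $F(I)>0$ for some $I>0$.

\begin{theorem}\label{thm:rates}
Assume \eqref{eq:CM}.
\begin{itemize}
\item[$i)$] If $1/F:[0,\infty)\to(0,\infty]$ is convex, then $\lambda^\star=K\sigma_F/\bar L$.
\item[$ii)$] For Shannon's rate $\Psi(s)=\ln(1+s)$,
\[
\sigma_F\le\frac{\lambda^\star\bar L}{K}\le\int_{\Nz}^{\Nz+1}\sigma(a)\,\diff a .
\]
If moreover $\Nz\ge1/(e-1)$, then $\lambda^\star=K/(\ml\bar L)$.
\end{itemize}
\end{theorem}

Part $i)$ covers the capped rate $\min(s,s_0)$, and the threshold rate $\one_{\{s\ge s_0\}}$ with $0<s_0<1/\Nz$.

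\begin{proof}
Apply Proposition~\ref{prop:schedule} to $X=\Lambda_{\rho'}$ and $\mu_1=F(\I(\rho))$, and let $\rho'\uparrow\rho$. This gives $\lambda^\star\ge K\sigma_F/\bar L$ in both cases. For the upper bounds, note that the total rate of a band in $Q_b$ is at most $\sum_uF(J_u)$, with $J_u$ as in Proposition~\ref{prop:sumrate}.

In $i)$ we may assume that $\sigma_F<\infty$. By Lemma~\ref{lem:lattice}, the inverse function $\I^{-1}$ is concave on $[0,\infty)$. It lies below the convex function $\sigma_F/F$, which is finite near $0$. So there is an affine function between them:
\[
\I^{-1}(I)\le c_0+c_1I\le\sigma_F/F(I),\qquad I\ge0 .
\]
We have $c_1>0$ because $\I^{-1}$ is unbounded, and $c_0>0$ because $\I'(0+)=0$. Let $a=c_0/c_1$. The first inequality says that $\sigma(a)\le c_1$, and the second that $F(J)\le\sigma_F/(c_1(a+J))$. Proposition~\ref{prop:sumrate} gives $\sum_uF(J_u)\le(\sigma_F+o(1))b^2$, and Lemma~\ref{lem:work} concludes.

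In $ii)$ we have $F(J)=\int_{\Nz}^{\Nz+1}(a+J)^{-1}\diff a$. Bound this integral by its left Riemann sums and apply Proposition~\ref{prop:sumrate} to each term. Since $\sigma$ is monotone, refining the sums gives the upper bound.

Finally, with $y=1/(1+J)\in(0,1]$, the inequality $F(J)\le1/(1+J)$ is equivalent to $\Nz\ge1+(e^y-1)^{-1}-y^{-1}$. The right-hand side has derivative $y^{-2}-(2\sinh(y/2))^{-2}>0$, and equals $1/(e-1)$ at $y=1$. So if $\Nz\ge1/(e-1)$, then $\lambda^\star\bar L/K\le\sigma(1)=1/\ml$. Letting $\rho\to\infty$ shows that $\sigma_F\ge1/\ml$.
\end{proof}

\subsection{General path losses at low SNR}

We return to the rate~\eqref{eq:rate} and drop \eqref{eq:CM}. Let $\hat\ell$ be the Fourier transform of $x\mapsto\ell(\lVert x\rVert)$. The criterion below is analogous to the clustering criterion of~\cite{likos01} for soft particles. The proof does not use Theorem~\ref{thm:minorant}.

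\begin{theorem}\label{thm:general}
If $\Nz\ge1$, then
\[
\lambda_{\rm b}\le\lambda^\star\le\frac{2\pi}{\sqrt3}\,\lambda_{\rm b},
\]
and $\lambda^\star=\lambda_{\rm b}$ if and only if $\hat\ell\ge0$. No smaller constant than $2\pi/\sqrt3$ is valid for all $\ell$ and all $\Nz\ge1$.
\end{theorem}

\begin{proof}
Let $w_u=1/(1+J_u)$. The total rate of a band in $Q_b$ is at most $\sum_uw_u$, and~\eqref{eq:H} reads $\sum_{u,v}w_uw_v\ell_{uv}\le\sum_uw_u$. If $\hat\ell\ge0$, Lemmas~\ref{lem:LP} and~\ref{lem:work} give $\lambda^\star\le\lambda_{\rm b}$.

In general, write $\ell(r)=\int\one_{\{r<s\}}\chi(\diff s)$ for a probability measure $\chi$, so that $\ml=\pi\int s^2\chi(\diff s)$. Let $n_s$ be the largest number of points of $Q_b$ at mutual distances at least $s$. The Motzkin--Straus inequality~\cite{motz65}, for the graph joining users at distance less than $s$, gives
\[
\sum_{u,v}w_uw_v\one_{\{\lVert x_u-x_v\rVert<s\}}\ge\frac1{n_s}\Bigl(\sum_uw_u\Bigr)^2 .
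\]
Integrate in $s$, and use Theorem~\ref{thm:thue} and Fatou's lemma. We obtain $\sum_uw_u\le(2\pi/(\sqrt3\ml)+o(1))b^2$, which gives the upper bound.

For sharpness, let $\Nz=1$, and let $\ell$ equal $1$ on $[0,1-\varepsilon]$ and $0$ on $[1,\infty)$. The triangular lattice of spacing one has no interference. Proposition~\ref{prop:schedule} gives $\lambda^\star\ge2K/(\sqrt3\bar L)\ge(2\pi/\sqrt3)(1-\varepsilon)^2\lambda_{\rm b}$.

Finally, suppose that $\hat\ell(\xi)=-\kappa\ml$ with $\kappa>0$; necessarily $\kappa<1$. Let $\Lambda$ be a lattice of periods of $h(x)=\cos(2\pi\xi\cdot x)$, with density $\rho$. Take $n$ distinct points of $\R^2/\Lambda$ whose empirical law converges to $\rho(1+h)\diff x$ as $n\to\infty$. The periodization of $\ell$ is continuous, so $I_i/n=\rho\ml(1-\kappa h(x_i))+o(1)$ uniformly in $i$. Hence
\[
\rho\sum_{i=1}^n\frac1{\Nz+I_i}\longrightarrow\frac{\rho}{\ml}\int_{\R^2/\Lambda}\frac{1+h}{1-\kappa h}\ \ge\ \frac{\rho}{\ml}\int_{\R^2/\Lambda}(1+h)(1+\kappa h)=\frac{1+\kappa/2}{\ml}.
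\]
Proposition~\ref{prop:schedule} gives $\lambda^\star\ge(1+\kappa/2)\lambda_{\rm b}$.
\end{proof}

\section{Discussion and extensions}\label{sec:discussion}

\subsection{Interpretation of the results}

In a very dense lattice, the total power received at a point is close to $\rho\ml$. One unit of it is the user's own signal. The throughput per unit area is therefore close to $\rho/(\Nz-1+\rho\ml)$. This exceeds the blind value $1/\ml$ exactly when $\Nz<1$, which locates the phase transition.

The blind threshold~\eqref{eq:PB} does not depend on the noise, because an overloaded blind network is so crowded that noise is negligible. Coordination can keep a band at the finite density $\rho_{\Nz}$, whatever the backlog, and so it benefits from a low noise level. Theorem~\ref{thm:crystal} shows that, under its assumptions, a near-optimal policy must also use the lattice geometry and essentially full power.

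\subsection{Possible extensions}

We have not determined $\lambda^\star$ for links of length $r>0$, although the upper bound has a direct analogue. An interferer whose receiver is at distance $t$ has its transmitter at distance at most $t+r$. For $\ell(t)=(1+t)^{-\beta}$, we have $\ell(t+r)=\ell(r)\,\ell(t/(1+r))$. With signal power $\ell(r)P_u$, Section~\ref{ssec:instab} then gives
\[
\lambda^\star\le\frac{K\,\sigma(\Nz/\ell(r))}{(1+r)^2\bar L}.
\]
When $\Nz\ge\ell(r)$, this is $(1+r)^{\beta-2}$ times the value $K\ell(r)/(\ml\bar L)$ of~\cite{popi22} for one band per user.

Two other questions remain open. The first is the exact capacity for Shannon's rate when $\Nz<1/(e-1)$. It matters because the linear rate is a poor approximation at high SINR. Here $1/F$ is concave, so the separation argument of Theorem~\ref{thm:rates} does not apply. The second is the value of $\lambda_{\rm a}$ for a fixed $K\ge2$ when $\Nz<1$.

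\section{Appendix}

\section*{A: Proofs of Lemma~\ref{lem:cells} and Proposition~\ref{prop:blind}}

We discard the pairs $c$ with $\gamma_c=0$. Set $v_c=\gamma_cL_c$ and $\kappa_{cc'}=\lvert C\cap C'\rvert/\lvert C\rvert$. Let $B$ be the matrix with rows $\one_C^{\mathsf T}$, and let $\Delta=\mathrm{diag}(v_c/\lvert C\rvert)$. The matrix $M=(v_c\kappa_{cc'})=\Delta BB^{\mathsf T}$ has the same non-zero eigenvalues as $B^{\mathsf T}\Delta B$, which is the matrix in Lemma~\ref{lem:cells}. We write $X_{i,c}$ for the number of users of type and class $c$ in cell $i$.

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Choose $\vartheta$ larger than the spectral radius of $M$, with $\vartheta\ell^+<1$. The row vector $\omega=\sum_{l\ge0}\vartheta^{-l}\one^{\mathsf T}M^l$ is positive and satisfies $\omega M\le\vartheta\omega$.

Take a block of $n\times n$ cells and wrap it into a torus. Let $\tilde\ell_i$ be the sum of the $\ell^+_{i'}$ over $i'\equiv i$ modulo $n$. Consider the system on this torus, fed by the input of the block, in which a user counted in $X_{i,c}$ has speed $1/D_{i,c}$, where
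\[
D_{i,c}=\Nz+\sum_{i',c'}\tilde\ell_{i-i'}\,\kappa_{cc'}X_{i',c'}\ \ge X_{i,c}.
\]
By Section~\ref{ssec:mono}, this system dominates the network restricted to the block.

Let $Z_i$ be the modulating chain of cell $i$, with generator $\mathcal Q$, and let $\gamma_c(z)$ be the arrival rate in state $z$. Let $h_c$ solve the Poisson equation $\mathcal Qh_c=\gamma_c-\gamma_c(\cdot)$. Denote by $\mathcal L$ the generator of the Markov process $(X,Z)$. The variable $Y_{i,c}=X_{i,c}+h_c(Z_i)$ has bounded jumps, occurring at bounded rate, and its drift
\[
\mathcal LY_{i,c}=\gamma_c-\frac{X_{i,c}}{L_cD_{i,c}}
\]
is bounded. All these bounds are independent of $n$.

Let $V=\sum_{i,c}\omega_cY_{i,c}^2/(2\gamma_c)$. With constants $c_1,c_2$ independent of $n$,
\begin{align*}
\mathcal LV&\le\sum_{i,c}\omega_c\Bigl(X_{i,c}-\frac{X_{i,c}^2}{v_cD_{i,c}}\Bigr)+c_1n^2\\
&\le\sum_{i,c}\omega_c\bigl(v_cD_{i,c}-X_{i,c}\bigr)+c_1n^2
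\ \le\ -(1-\vartheta\ell^+)\sum_{i,c}\omega_cX_{i,c}+c_2n^2 .
\end{align*}
The second inequality uses $x^2/y\ge2x-y$. The third uses $\omega M\le\vartheta\omega$ and $\sum_i\tilde\ell_i=\ell^+$.

By Dynkin's formula and the symmetry of the torus, the time averages of $\sum_c\omega_c\E[X_{i,c}(t)]$ have upper limit at most $c_2/(1-\vartheta\ell^+)$. This expectation is non-decreasing in $t$. Indeed, the input is stationary, and deleting the users who arrive before a given time can only reduce the population. The bound therefore holds for every $t$. It does not depend on the block or on the cell, and the lemma follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Take square cells of side $\varepsilon$, so that $\gamma_c=\lambda\varepsilon^2p_c$ and $M$ has spectral radius $\lambda\varepsilon^2\lVert G\rVert$. Since $\varepsilon^2\ell^+\to\ml$ as $\varepsilon\to0$, stability follows from Lemma~\ref{lem:cells}.

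Assume now that $\lambda\ml\lVert G\rVert>1$. Define $\ell_i^-$ like $\ell_i^+$, with an infimum. On a block of $n\times n$ cells, the symmetric matrix $(\ell^-_{i-i'})$ has an eigenvalue at least equal to its average row sum, which tends to $\sum_i\ell_i^-$. Also, $\varepsilon^2\sum_i\ell_i^-\to\ml$. So for small $\varepsilon$ and large $n$, the Perron--Frobenius theorem gives $\vartheta>1$ and a non-zero vector $y\ge0$ with
\[
v_c\sum_{i',c'}\ell^-_{i-i'}\,\kappa_{cc'}\,y_{i',c'}=\vartheta\,y_{i,c}.
\]
By monotonicity, we may keep only the users of the block whose index $(i,c)$ satisfies $y_{i,c}>0$.

Fix $1<\vartheta_1<\vartheta_2<\vartheta$, and choose $\eta>0$ with $\eta\vartheta_1y_{i,c}\le\gamma_c(1-\vartheta_1/\vartheta_2)$ for all $(i,c)$. Let $s(t)=s_0+\eta t$, with $s_0$ large. With positive probability, the system satisfies $X\ge\vartheta_1s_0y$ at time one. We restart the clock from such a state.

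As long as $X(t)\ge s(t)y$, a user of index $(i,c)$ has speed at most
\[
\frac1{\vartheta s(t)y_{i,c}/v_c-1}\le\frac{v_c}{\vartheta_2s(t)y_{i,c}} .
\]
Let $\tilde X$ be the system with the same users and files in which the speeds equal the right-hand side. Its users are independent, and the mean $m(t)$ of $\tilde X_{i,c}(t)$ solves
\[
m'=\gamma_c\Bigl(1-\frac{m}{\vartheta_2s(t)y_{i,c}}\Bigr).
\]
By the choice of $\eta$, we get $m(t)\ge\vartheta_1s(t)y_{i,c}$ for all $t$.

For an integer $l\ge0$, the number of users of $\tilde X_{i,c}$ present throughout $[l,l+1]$ is the sum of a binomial variable and an independent Poisson variable. Its mean is at least $\vartheta_1s(l)y_{i,c}-\gamma_c$. By Chernoff's bound, it exceeds $s(l+1)y_{i,c}$ except with probability $O(e^{-c_3s(l)})$, for some $c_3>0$. For large $s_0$, the sum of these probabilities over $l$, $i$ and $c$ is less than $1/2$.

On the complementary event, $X(t)\ge\tilde X(t)>s(t)y$ for all $t$, because the first inequality persists as long as $X\ge sy$. So the population of the block grows linearly with positive probability, and the policy is not stable.
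\end{proof}

\section*{B: Proof of Theorem~\ref{thm:crystal}}

Write $\rho=\rho_{\Nz}$ and $\sigma=\sigma(\Nz)=1/\I'(\rho)$, and let $d$ be the minimal distance of $\Lambda_\rho$. We show that every subsequence has a further subsequence converging in law to a random copy of $\Lambda_\rho$. The index $n$ is omitted when no confusion can arise.

All sums below are over the users of band $k$ at time $0$. For a translation-invariant function $\phi$ of a user and the configuration, let $\dens{\phi}=\E\sum_{x_u\in[0,1)^2}\phi(u)$. We write $\dens{\phi;U}$ when the sum is restricted to a set $U$ of users. Translation invariance gives the mass transport identity $\dens{\sum_v\phi(u,v)}=\dens{\sum_v\phi(v,u)}$ for $\phi\ge0$. Set
\[
r_u=\frac{P_u}{\Nz+I_k(u)},\qquad w_u=\frac1{\Nz+I_k(u)/P_u}\le\frac1{\Nz},\qquad m=\dens{w},\qquad q=\dens{w^2}.
\]
Define a measure $M$ on $[0,\infty)$ by
\[
M(B)=\dens{\textstyle\sum_{v\ne u}w_uw_v\one_B(\lVert x_u-x_v\rVert)}.
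\]

\medskip\noindent\emph{Step 1: all the inequalities are asymptotically sharp.}
Proposition~\ref{prop:sumrate} gives $\dens{r}\le m\le\sigma$, on each band. Every file is eventually sent, so by stationarity the mean total speed per unit area is $\lambda_n\bar L$, which tends to $K\sigma$. By~\eqref{eq:split}, $\dens{r}\to\sigma$ and $m\to\sigma$ on each band. Since
\[
w_u-r_u=\frac{\Nz(1-P_u)w_u}{\Nz+I_k(u)}\ge\Nz(1-P_u)w_u^2,
\]
we obtain
\begin{equation}\label{eq:power}
\dens{w^2(1-P)}\to0 .
\end{equation}

Apply~\eqref{eq:Halpha} and Lemma~\ref{lem:LP} to the weights $w_u$ of the users in $Q_b$. Take expectations, use Jensen's inequality and let $b\to\infty$. This gives, for every $\alpha>0$,
\[
\mathcal E(\alpha):=A_\alpha(\rho)\,q+\int e^{-\pi\alpha t^2}M(\diff t)-\I_\alpha'(\rho)\,m^2\ \ge0 .
\]
Next, $w_u=\Nz w_u^2+\sum_{v\ne u}\ell_{uv}w_u^2P_v/P_u$. By mass transport,
\begin{equation}\label{eq:identity}
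m=\Nz q+\int\ell\,\diff M+S,\qquad
S=\tfrac12\dens{\textstyle\sum_{v\ne u}\ell_{uv}P_uP_v\bigl(\frac{w_u}{P_u}-\frac{w_v}{P_v}\bigr)^2}\ge0 .
\end{equation}
Since $A(\rho)=\Nz$, it follows that
\begin{equation}\label{eq:defect}
\int\mathcal E\,\diff\nu+S=m-\frac{m^2}{\sigma}\longrightarrow0 .
\end{equation}

\medskip\noindent\emph{Step 2: short distances disappear.}
Let $W=\sum_uw_u\delta_{x_u}$. By~\eqref{eq:identity},
\[
\E[W(Q_1)^2]\le q+M([0,\sqrt2])\le\sigma/\Nz+\sigma/\ell(\sqrt2).
\]
Covering a disc by unit squares and using Cauchy--Schwarz, we get $M([0,t])\le c_4(1+t^2)$, uniformly in $n$. Along a subsequence, $q\to q_\infty$ and $M\to M_\infty$ vaguely, and the integrals of all Gaussians converge.

The limit $\mathcal E_\infty$ of $\mathcal E$ is non-negative and real analytic on $(0,\infty)$. By~\eqref{eq:defect} and Fatou's lemma, it vanishes on the support of $\nu$. This support has an accumulation point, so $\mathcal E_\infty\equiv0$. In other words,
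\[
\int e^{-\pi\alpha t^2}M_\infty(\diff t)=q_\infty\,\I_\alpha(\rho)+(\sigma^2-\rho q_\infty)\,\I'_\alpha(\rho),\qquad\alpha>0 .
\]
We have $\I'_\alpha(\rho)=(\pi\alpha/\rho)\sum_{z\in\Lambda_\rho}\lVert z\rVert^2g_\alpha(z)$, and $\Lambda_\rho$ has six vectors of length $d$. So, as $\alpha\to\infty$,
\[
\int e^{-\pi\alpha(t^2-d^2)}M_\infty(\diff t)=6q_\infty+(\sigma^2-\rho q_\infty)\frac{6\pi d^2}{\rho}\,\alpha+o(1).
\]
The right-hand side does not grow exponentially, so $M_\infty([0,d))=0$. The left-hand side is then non-negative and non-increasing in $\alpha$, which forces $q_\infty=\sigma^2/\rho$. We can thus choose $d_n\uparrow d$ with
\begin{equation}\label{eq:short}
M([0,d_n])\to0,\qquad q\to\sigma^2/\rho .
\end{equation}

\medskip\noindent\emph{Step 3: the weight is carried by a densest packing.}
Let $U$ be the set of users $u$ such that the total weight of the other users within distance $d_n$ of $u$ is strictly less than $w_u$. Two users of $U$ cannot be within distance $d_n$, since each would be heavier than the other. By Theorem~\ref{thm:thue}, $\dens{1;U}\le\rho\,d^2/d_n^2$.

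By the definition of $U$, $\dens{w^2;U^c}\le M([0,d_n])\to0$. Let $Q$ be a square of diameter $d/2$, and let $W'$ be the part of $W$ carried by $U^c$. Then
\[
\lvert Q\rvert^2\dens{w;U^c}^2\le\E[W'(Q)^2]\le\lvert Q\rvert\Bigl(\dens{w^2;U^c}+M([0,d/2])\Bigr)\to0 .
\]
Hence $\dens{w;U}\to\sigma$. With $w_*=\sigma/\rho$, \eqref{eq:short} gives
\[
\dens{(w-w_*)^2;U}\le q-2w_*\dens{w;U}+w_*^2\rho\,d^2/d_n^2\longrightarrow0 .
\]
By Cauchy--Schwarz, $\dens{1;U}\to\sigma/w_*=\rho$. Using~\eqref{eq:power} and Markov's inequality, we find $\delta_n\to0$ such that
\[
Y_n=\{u\in U:\ \lvert w_u-w_*\rvert\le\delta_n,\ P_u\ge1-\delta_n\}
\]
satisfies $\dens{1;Y_n}\to\rho$ and $\dens{w;Y_n^c}\to0$.

The positions of the users of $Y_n$ are $d_n$-separated, so their counts in bounded sets are uniformly bounded. Along a subsequence, they converge in law to a stationary point process $Y$ with intensity $\rho$ and mutual distances at least $d$.

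The mean total area of the Voronoi cells of the points of $Y\cap[0,1)^2$ equals $\Proba[Y\ne\emptyset]\le1$. By Theorem~\ref{thm:thue}, each cell has area at least $1/\rho$. So, almost surely, $Y$ is non-empty and all its cells are regular hexagons of inradius $d/2$. Thus $Y$ is a copy of $\Lambda_\rho$.

\medskip\noindent\emph{Step 4: the other users have vanishing power.}
For large $n$ and $u\in Y_n$, we have $P_u\ge1/2$ and $z_u:=w_u/P_u\ge w_*/2$. Expanding the square shows that, for every user $v$,
\[
P_v\le\frac{P_v}{z_u^2}\Bigl(z_u-\frac{w_v}{P_v}\Bigr)^2+\frac{2w_v}{z_u}.
\]
Fix $t>0$, and sum over the users $v\notin Y_n$ within distance $t$ of $u$. We have $\ell(t)>0$, and each $v$ has a bounded number of users of $Y_n$ within distance $t$. By mass transport, there is a constant $c_t$ such that
\[
\dens{\textstyle\sum_{v\notin Y_n}P_v\one_{\{\lVert x_u-x_v\rVert\le t\}};\,Y_n}\le c_t\Bigl(S+\dens{w;Y_n^c}\Bigr)\longrightarrow0 .
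\]
With probability tending to one, $Y_n$ has a user within distance $d$ of the origin. So the total power of the users outside $Y_n$ in any bounded set tends to $0$ in probability. The users of $Y_n$ have powers in $[1-\delta_n,1]$. Hence $\sum_uP_u\delta_{x_u}$ converges in law to the counting measure of $Y$. \qed

\end{document}
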